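\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}{\operatorname{avg}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\RUM}{\mathrm{RUM}}
\newcommand{\MNL}{\mathrm{MNL}}
\newcommand{\Jm}{J_{\mathrm{mix}}}
\newcommand{\cH}{\mathcal{H}}

\title{\bf Pairwise Choice Markov Chains and Random Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pairwise Choice Markov Chain (PCMC) models and random utility models (RUMs) both generalize the Multinomial Logit (MNL) model. We ask how well either can approximate the other. Consider a PCMC model on $n$ alternatives whose total pairwise rates lie in $[1,K]$; the case $K=1$ already covers every matrix of pairwise choice probabilities. Measuring error on small choice sets drawn from large parts of the universe, we prove that its distance from the RUMs, its distance from the MNL models, and its average violation of the product rule on triples bound one another polynomially, up to powers of $K$ and an additive $1/n$. No two alternatives need be copies, or even similar. For models that are exactly RUMs the violation tends to zero whenever $\log K\le n^{o(1)}$, and yet it can stay constant when $\log K=O(n^2\log n)$. Our main tool is a conservation law for the elasticities of a PCMC model. It also gives a sharp bound that holds for all $n$ and all rates: a PCMC model that matches the shares of a mixed MNL model removes at most half of the squared error that MNL makes in its elasticities.
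\end{abstract}

\section{Introduction}

Choice data can depart from Luce's choice axiom \cite{luce} for two reasons. The choosers may be rational but differ from one another, or each chooser may be swayed by the set on offer. The first explanation leads from the Multinomial Logit (MNL) model to the class of {\it random utility models} (RUMs) \cite{bm}. This class is well understood. Falmagne characterized it by the Block--Marschak inequalities \cite{falmagne}, and McFadden and Train showed that mixed MNL (MMNL) models approximate all of it \cite{mt}.

The Pairwise Choice Markov Chain (PCMC) model of Ragain and Ugander \cite{ru} leaves MNL by another route. It has a transition rate for each ordered pair of alternatives, and its choice probabilities on a set are the stationary distribution of the chain restricted to that set. It can violate regularity, so it need not be a RUM, and it predicted transportation choices better than an MMNL model did. A feature-based version has since done well on airline bookings, where the universe is very large \cite{lheritier}.

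Ragain and Ugander asked for necessary and sufficient conditions on the rates under which the model is a RUM. Their experiments raise the converse question too: how much of random utility can the model capture? For prediction, both questions need answers that tolerate error. Counting parameters suggests a large overlap. MNL models satisfy the Block--Marschak inequalities strictly, so every small enough perturbation of their $n(n-1)$ rates is still a RUM.

{\bf The present work.}
We show that on a large universe the overlap collapses to MNL, unless the rates span an enormous range. Let the total rates $q_{ij}+q_{ji}$ lie in $[1,K]$, and let $\Delta$ be the average violation of the product rule $p_{ij}p_{jl}p_{li}=p_{ji}p_{lj}p_{il}$ by the pairwise probabilities. Theorem~\ref{thm:main} gives absolute constants $C,c>0$ with
\[
d(Q,\RUM)\le d(Q,\MNL)\le CK\Delta^{c},
\qquad
\Delta\le 2K\big(d(Q,\RUM)+1/n\big)^{c},
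\]
where $d$ is the prediction distance of Definition~\ref{def:d}. For bounded $K$ and large $n$, a condition on triples is thus necessary and sufficient for approximate random utility. It also follows that the only RUMs such models can fit closely are those that MNL already fits. Individual rates may vanish, and no structure is assumed among the alternatives.

Some bound on $K$ is needed. For every $n$ we construct a PCMC model that is exactly a RUM and has $p_{ij}=2/3$ for all $i<j$, with $\log K=O(n^2\log n)$ (Proposition~\ref{prop:example}). No sequence of exact RUMs with $\log K\le n^{o(1)}$ keeps $\Delta$ away from zero (Theorem~\ref{thm:range}).

Theorem~\ref{thm:main} rests on a contrast between the two classes. When the availability of the alternatives changes, a PCMC model {\it rotates} that change into a change of shares. A RUM whose shares do not depend on the size of the choice set cannot rotate without also contracting. The rotation has a further consequence that needs no bound on $K$ and no large universe. A PCMC model with the same shares as an MMNL model removes at most half of MNL's squared error in the elasticities, and one half is the best constant (Theorem~\ref{thm:half}).

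The closest earlier work is by Valkanova \cite{valkanova}, who studies a broader family of Markovian models with set-dependent rates. She characterizes several subfamilies by conditions on cycles, and shows that the reversible models with positive rates are Luce's. Chang, Narita and Saito \cite{cns} study how well parametric families such as mixed logit approximate general RUMs. The Markov chain model of Blanchet, Gallego and Goyal \cite{bgg} is a different object, which uses absorption probabilities and is always a RUM. We know of no earlier quantitative separation between PCMC models and RUMs. Borrowed techniques are credited where they are used.

\section{The PCMC model}

Let $U$ be a universe of $n$ alternatives. A {\it choice model} gives a distribution $p_S=(p_{iS})_{i\in S}$ on each non-empty $S\subseteq U$. A PCMC model $Q$ has rates $q_{ij}\ge0$ with $q_{ij}+q_{ji}\ge1$, and $p_S$ is the unique stationary distribution of the chain on $S$ that jumps from $i$ to $j$ at rate $q_{ij}$ \cite{ru}. In particular $i$ is chosen over $j$ with probability $p_{ij}=q_{ji}/(q_{ij}+q_{ji})$. We set $q_{ii}=p_{ii}=1/2$, since a self-loop does not affect the chain. The model has {\it range} $K$ if $q_{ij}+q_{ji}\le K$ for all $i,j$. Using pairwise probabilities as rates gives range $1$.

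A RUM draws a random ranking of $U$ and chooses the highest ranked member of $S$. By inclusion--exclusion, the {\it Block--Marschak polynomial}
\begin{equation}\label{eq:bm}
\sum_{S'\supseteq S}(-1)^{|S'\setminus S|}\,p_{iS'},\qquad i\in S,
\end{equation}
of a RUM is the probability that the set ranked above $i$ is exactly $U\setminus S$. Falmagne's theorem states that a choice model is a RUM if and only if all these polynomials are non-negative \cite{falmagne}. An MNL model has $p_{iS}\propto\gamma_i$ for weights $\gamma_i>0$. It is the RUM whose ranking is drawn by weighted sampling without replacement.

\subsection{Measuring distance}

Every MNL model obeys the product rule, so violations of that rule give a simple measure of departure from MNL.

\begin{definition}[Cyclic defect]
Let $T_{ijl}=p_{ij}p_{jl}p_{li}-p_{ji}p_{lj}p_{il}$. The cyclic defect of $Q$ is $\Delta(Q)=n^{-3}\sum_{i,j,l}|T_{ijl}|$.
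\end{definition}

Note that $|T_{ijl}|\le1$, that $T_{ijl}$ changes sign when two indices are swapped, and that it vanishes when two coincide. For any numbers $u_i$ and $q_{ij}$, with $f_{ij}=u_iq_{ij}-u_jq_{ji}$, we have the telescoping identity
\begin{equation}\label{eq:tel}
u_i\,(q_{ij}q_{jl}q_{li}-q_{ji}q_{lj}q_{il})=f_{ij}q_{jl}q_{li}+q_{ji}f_{jl}q_{li}+q_{ji}q_{lj}f_{li}.
\end{equation}

As in \cite{ru}, we compare predictions by their expected $\ell_1$ distance on a random choice set. We allow the sets to come from any large segment of the universe.

\begin{definition}[Prediction distance]\label{def:d}
Choice models $p$ and $r$ are $\epsilon$-close if, for every $W\subseteq U$ with $|W|\ge\epsilon n$ and every $1\le m\le\min(1/\epsilon,|W|)$, the mean of $\|p_S-r_S\|_1$ over the $m$-element subsets $S$ of $W$ is at most $\epsilon$. We let $d(p,r)$ be the infimum of such $\epsilon$.
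\end{definition}

The distance $d$ is at most $1$ and satisfies the triangle inequality. It is at most $\max_S\|p_S-r_S\|_1$, so a lower bound on $d$ is also a lower bound on worst-case error. We write $d(Q,\RUM)$ and $d(Q,\MNL)$ for the infimum of the distances from $Q$ to members of each class.

\subsection{A random utility model far from MNL}

We first show that PCMC models with widely separated rates include RUMs that look nothing like MNL.

\begin{proposition}\label{prop:example}
For every $n\ge3$ there is a PCMC model with positive rates and range $K=e^{O(n^2\log n)}$ that is a RUM and has $p_{ij}=2/3$ for all $i<j$. Its cyclic defect tends to $2/27$.
\end{proposition}

\begin{proof}
For $i<j$ let $q_{ij}=M^{n-j}$ and $q_{ji}=2M^{n-j}$, where $M\ge2$. Then $p_{ij}=2/3$, and $|T_{ijl}|=2/27$ on distinct triples. Let $S=\{s_1<\dots<s_k\}$, and let $y_r$ be the probability of choosing one of $s_1,\dots,s_r$. Balancing the flow out of and into these $r$ states gives
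\[
y_r\sum_{l>r}M^{-s_l}=2r\sum_{l>r}p_{s_lS}M^{-s_l},
\qquad\text{so}\qquad
y_r=\frac{2r}{2r+1}\,y_{r+1}+O(1/M).
\]
Hence $y_r=\prod_{l=r}^{k-1}\frac{2l}{2l+1}+O(n/M)$.

We realize these products by a RUM, using an ordered Chinese restaurant process \cite{pw}. Seat $1,\dots,n$ in turn at a row of tables. When $r$ alternatives are seated, the next joins a given table of size $t$ with probability $(2t-1)/(2r+1)$. It opens a new table in any given gap of the row, including the two ends, with probability $1/(2r+1)$. A given final seating has probability $\prod_{\text{tables}}(2t-3)!!\,/\,(2n-1)!!$, which is invariant under relabeling. The seating induced on $s_1,\dots,s_k$ therefore has the law of the seating of $1,\dots,k$.

Rank the alternatives by table from left to right, and by increasing index within a table. Alternative $l+1$ outranks all its predecessors exactly when it opens a table at the far left. This has probability $1/(2l+1)$ whatever the past, so this RUM has exactly the products above as its values of $y_r$.

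Every ranking has probability at least $(2n)^{-n}$, as it arises when everyone sits alone. So every polynomial \eqref{eq:bm} of this RUM is at least $(2n)^{-n}$. Those of $Q$ differ by $O(2^nn/M)$ and are positive for some $M=n^{O(n)}$. Falmagne's theorem completes the proof.
\end{proof}

\section{Properties}

This section establishes one property of PCMC models and one property of RUMs. Both describe how shares respond when alternatives become more or less available.

\subsection{Substitution is a rotation}

For a non-zero vector $x\ge0$ of {\it availabilities}, define the {\it shares} $\pi(x)$ of a PCMC model as the stationary distribution of the chain on the support of $x$ with rates $x_jq_{ij}$. If $x$ is the indicator of $S$ then $\pi(x)=p_S$. For integer $x$, contractibility \cite{ru} shows that $\pi(x)$ gives the shares when $x_j$ copies of each $j$ are offered. The shares of an MMNL model are $\pi_i(x)=\E[x_i\gamma_i/\sum_jx_j\gamma_j]$, where $\gamma$ is a random positive vector. There $\log x_j$ can also be read as a shift in the utility of $j$. In both models, rescaling $x$ has no effect.

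Fix $x>0$ and suppose that $\pi=\pi(x)$ is positive. For a distribution $\rho$ we write $\rho[\phi]=\sum_i\rho_i\phi_i$. Let $V=\{\phi:\pi[\phi]=0\}$, with inner product $\langle\phi,\psi\rangle=\pi[\bar\phi\psi]$.

\begin{definition}[Elasticity]
The elasticity at $x$ is the linear map $J:V\to V$ given by $J\phi=\frac{d}{dt}\log\pi(xe^{t\phi})\big|_{t=0}$ for real $\phi$, with all operations entrywise, and extended linearly to complex $\phi$.
\end{definition}

An MNL model has $J=I$, which is the familiar rule of proportional substitution. For a PCMC model, let $F_{ij}=\pi_ix_jq_{ij}$ be the stationary flow. Its row sums equal its column sums; let $D$ be the diagonal matrix of these sums. Put
\[
H=D-\tfrac12(F+F^T),\qquad A=\tfrac12(F^T-F),\qquad
\|\phi\|_H^2=\phi^*H\phi=\tfrac12\sum_{i,j}F_{ij}|\phi_i-\phi_j|^2 .
\]

\begin{proposition}\label{prop:rot}
The elasticity of a PCMC model satisfies $\|J\phi\|_H=\|\phi\|_H$, and all its eigenvalues have modulus $1$. For any non-constant real vectors $g,g'$, it has an eigenvalue $\lambda$ with
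\[
|1-\lambda|\ge\min\Big(1,\ \frac{|g^TAg'|}{\|g\|_H\|g'\|_H}\Big).
\]
\end{proposition}

\begin{proof}
Let $\psi=J\phi$. Differentiating the balance equations $\sum_jF_{ij}=\sum_jF_{ji}$ gives
\begin{equation}\label{eq:lin}
\sum_jF_{ij}(\psi_i+\phi_j)=\sum_jF_{ji}(\psi_j+\phi_i),
\qquad\text{that is,}\qquad (D-F^T)\psi=(D-F)\phi .
\end{equation}
Equivalently, $(H-A)\psi=(H+A)\phi$. Both $H$ and $A$ annihilate constants on either side, and $H$ is positive definite on $V$ because $F_{ij}+F_{ji}>0$. So $H\Omega\phi=A\phi$ defines a map $\Omega:V\to V$ that is skew-adjoint for $\|\cdot\|_H$, and $J=(I-\Omega)^{-1}(I+\Omega)$. This Cayley transform is unitary for $\|\cdot\|_H$. The eigenvalues of $\Omega$ are imaginary, and the largest modulus $\omega$ among them is the norm of $\Omega$, which is at least the displayed ratio. The corresponding eigenvalue of $J$ has $|1-\lambda|=2\omega/\sqrt{1+\omega^2}\ge\min(1,\omega)$.
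\end{proof}

\subsection{An inequality for random utility}

A general RUM is defined only on ordinary sets, so we vary availability by sampling. Fix $W\subseteq U$ with $|W|=N$, a vector $\phi\in\mathbb C^W$, and $k>0$. In {\it experiment $s$}, for $s=1,2,3$, each $i\in W$ independently receives a Poisson number $\nu_i$ of tokens with mean $sk/N$. We offer $S=\{i:\nu_i>0\}$ and observe the choice $\iota$, putting $\phi_\iota=0$ if $S$ is empty. Define
\[
Z=\sum_{i\in W}(\nu_i-sk/N)\phi_i,\qquad a_s=\E|\phi_\iota|^2,\qquad b_s=\E\big[\bar\phi_\iota(\phi_\iota-Z)\big].
\]

\begin{proposition}\label{prop:rum}
For every RUM and every $\mu\in\mathbb C$,
\begin{equation}\label{eq:rum}
2\Re b_1-\Re\big[\bar\mu\,(4b_1-b_2)\big]+|\mu|^2\big(4a_1-4a_2+\tfrac43a_3\big)\ \ge\ 0 .
\end{equation}
\end{proposition}

\begin{proof}
The left side is linear in the choice probabilities, so it suffices to treat one ranking. Lay out $W$ from best to worst as intervals of length $k/N$ in $[0,k]$. View $\phi$ as a step function and let $\Phi(t)=\int_0^t\phi$. The tokens form a Poisson process of rate $s$, and its first point marks the choice. That point has density $se^{-st}$, and given that it is $t$, the mean of $Z$ is $\phi(t)-s\Phi(t)$. Hence
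\[
a_s=s\int_0^ke^{-st}|\phi|^2\,dt,\qquad b_s=s^2\int_0^ke^{-st}\bar\phi\,\Phi\,dt .
\]
Integration by parts gives $\int_0^ke^{-t}|\Phi|^2dt=2\Re b_1-e^{-k}|\Phi(k)|^2\le2\Re b_1$. Expanding the square then shows that the left side of \eqref{eq:rum} is at least $\int_0^ke^{-t}\,|\Phi-2\mu(1-e^{-t})\phi|^2\,dt$.
\end{proof}

The integration by parts is the one that expresses Fisher information through hazard rates \cite{ej}. To see how the two propositions conflict, let $\phi$ be a unit eigenvector of a PCMC elasticity with eigenvalue $1-\mu$. On large random sets we expect $a_s\approx1$ and $b_s\approx\mu$ for every $s$. Since $|1-\mu|=1$, we have $2\Re\mu=|\mu|^2$, and at these values the left side of \eqref{eq:rum} is
\begin{equation}\label{eq:neg}
|\mu|^2\big(1-3+\tfrac43\big)=-\tfrac23|\mu|^2 .
\end{equation}

\section{Approximation and prediction}

\subsection{General random utility models}

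\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $0<c\le1$ such that every PCMC model $Q$ of range $K$ on $n$ alternatives satisfies
\begin{align}
\Delta(Q)&\le2K\big(d(Q,\RUM)+1/n\big)^c,\label{eq:nec}\\
d(Q,\RUM)\le d(Q,\MNL)&\le CK\,\Delta(Q)^c.\label{eq:suf}
\end{align}
Moreover, every RUM $r$ satisfies $d(r,\MNL)\le CK^2\big(d(r,Q)+1/n\big)^{c^2}$.
\end{theorem}

The last claim follows from the first two and the triangle inequality, after enlarging $C$. We prove \eqref{eq:suf} in Section~\ref{s:suf} of the Supplemental Materials, and \eqref{eq:nec} here.

Let $\delta=\Delta(Q)>0$ and $L=2K/\delta\ge2$. We write $X\lesssim Y$, or $Y\gtrsim X$, if $X\le L^{C'}Y$ for an absolute constant $C'$. Inequality \eqref{eq:nec} amounts to $d(Q,\RUM)+1/n\gtrsim1$.

Because rates may vanish, the chain on $U$ can put nearly all its mass on a few alternatives. We therefore pass to a segment on which it spreads out. For $W\subseteq U$ with $|W|=N$, write $\avg$ for an average over $W$, and let $(Gh)_i=\avg_jq_{ij}(h_j-h_i)$. Then $P=I+G/(2K)$ is a stochastic matrix on $W$.

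\begin{lemma}\label{lem:segment}
There is a set $W\subseteq U$ with $N\gtrsim n$, with $\avg_{i,j,l}|T_{ijl}|\gtrsim1$, and with $P^{10}(i,j)\gtrsim1/N$ for all $i,j\in W$.
\end{lemma}

Fix this $W$, which has $N\ge3$. Let $\pi=p_W$, $u=N\pi$ and $d_i=\avg_jq_{ij}$. From $\pi=\pi P^{10}$ we get $u_i\gtrsim1$. The probability of leaving $i$ within ten steps is at most $5d_i/K$, so $d_i\gtrsim1$. The balance equation $u_id_i=\avg_ju_jq_{ji}\le K$ then gives $u_i\lesssim1$.

Let $J$ be the elasticity of the model on $W$ at $x=(1/N,\dots,1/N)$, so that $F_{ij}=u_iq_{ij}/N^2$. The second lemma says that the token experiments measure $J$. Both lemmas are proved in the Supplemental Materials.

\begin{lemma}\label{lem:sample}
Let $k\ge1$, $\phi\in V$ and $\|g\|_\infty,\|\phi\|_\infty\lesssim1$. In experiment $s\in\{1,2,3\}$ let $\rho=\pi(\nu)$, with $\rho=0$ if $\nu=0$. Then
\[
\big|\E\rho[g]-\pi[g]\big|\lesssim k^{-1/2},\qquad
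\big|\E(\rho[g]Z)-\pi[g\cdot J\phi]\big|\lesssim k^{-1/2}.
\]
\end{lemma}

\begin{proof}[Proof of \eqref{eq:nec}]
Suppose that a RUM $r$ is $\epsilon$-close to $Q$ and that $\epsilon+1/n\le L^{-C_0}$. We derive a contradiction when the absolute constant $C_0$ is large enough. None of the implied constants below depends on $C_0$. Since $N\gtrsim n$, we have $N\ge\epsilon n$, so Definition~\ref{def:d} applies to $W$.

{\it Step 1: a large rotation.} Let $f_{ij}=u_iq_{ij}-u_jq_{ji}=-2N^2A_{ij}$, so that $\|f\|_\infty\lesssim1$. The left side of \eqref{eq:tel} has absolute value at least $u_i|T_{ijl}|$, and hence $\avg|f_{ij}|\gtrsim1$. Let $m_{ij}=u_i/(u_i+u_j)$. Then $f_{ij}=(q_{ij}+q_{ji})(u_i+u_j)(m_{ij}-p_{ij})$, so
\[
\avg_{i,j}f_{ij}(m_{ij}-p_{ij})\gtrsim\avg_{i,j}f_{ij}^2\gtrsim1 .
\]
Replacing $p_{ij}$ by the pairwise probabilities $r_{ij}$ of $r$ changes the left side by $\lesssim\epsilon$. Both $m$ and $r$ are pairwise probabilities of RUMs, and $f_{ii}=0$. Therefore some ranking $\succ$ has $t:=|\avg_{i,j}f_{ij}\mathbf 1\{i\succ j\}|\gtrsim1$.

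Cut this ranking into $b=\lceil4\|f\|_\infty/t\rceil\lesssim1$ consecutive blocks of size at most $2N/b$. This is possible because $N\ge b$. Pairs within blocks contribute at most $t/2$. So some block $X$, together with the set $Y$ ranked below it, has $|\mathbf 1_X^TA\mathbf 1_Y|\ge t/(4b)$. Also $\|\mathbf 1_X\|_H^2,\|\mathbf 1_Y\|_H^2\le K$. By Proposition~\ref{prop:rot}, $J$ has an eigenvalue $\lambda=1-\mu$ with $|\lambda|=1$ and $|\mu|\gtrsim1$.

{\it Step 2: the model violates \eqref{eq:rum}.} Let $\phi$ be a corresponding eigenvector with $\pi[|\phi|^2]=1$. Equation \eqref{eq:lin} reads $\mu D\phi=F\phi-\lambda F^T\phi$. Here $D_{ii}=u_id_i/N\gtrsim1/N$, and each entry on the right is $\lesssim\avg_j|\phi_j|/N\lesssim1/N$ in modulus. Thus $\|\phi\|_\infty\lesssim1$.

Compute $a_s$ and $b_s$ with the choice drawn from $\rho$. Lemma~\ref{lem:sample}, with $g=|\phi|^2$ and $g=\bar\phi$, gives $|a_s-1|+|b_s-\mu|\lesssim k^{-1/2}$. By \eqref{eq:neg} we can fix $1\le k\lesssim1$ so that the left side of \eqref{eq:rum} is at most $-|\mu|^2/3$.

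{\it Step 3: so does $r$.} Given that there are $m$ tokens and that no alternative has two, $S$ is a uniform $m$-subset of $W$ and $\rho=p_S$. Some alternative has two tokens with probability at most $9k^2/N$, and there are more than $1/\epsilon$ tokens with probability at most $3k\epsilon$. Hence $\E\|\rho-r_S\|_1\lesssim\epsilon+1/n$. Also $\|\rho-r_S\|_1\le2$ and $\E|Z|^2\lesssim1$. By Cauchy--Schwarz, replacing $\rho$ with $r_S$ changes each $a_s$ and $b_s$ by $\lesssim(\epsilon+1/n)^{1/2}$. For large $C_0$ the left side of \eqref{eq:rum} stays negative, contradicting Proposition~\ref{prop:rum}.
\end{proof}

In particular, take any matrix of pairwise probabilities and use it as the rates. If the resulting model is a RUM, then $\Delta\le2n^{-c}$, and the model is within $O(n^{-c^2})$ of an MNL model.

\subsection{Rates of wide range}

Theorem~\ref{thm:main} is informative when $K$ is at most a small power of $n$. For exact RUMs a qualitative conclusion survives much longer. Together with Proposition~\ref{prop:example}, the next result shows that it first fails when $\log K$ is polynomial in $n$.

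\begin{theorem}\label{thm:range}
Let $Q_n$ be PCMC models on $n$ alternatives, of range $K_n$ with $\log K_n\le n^{o(1)}$. If every $Q_n$ is a RUM, then $\Delta(Q_n)\to0$.
\end{theorem}

\begin{proof}
Suppose that $\Delta(Q_n)\ge\delta>0$ infinitely often. For such $n$, at least $\delta n^3/2$ ordered triples have $|T_{ijl}|\ge\delta/2$. Fix $m$ and $\zeta>0$. Color each of these triples by the pairwise probabilities and the logarithms of the total rates on its three pairs, all rounded to multiples of $\zeta$. There are $n^{o(1)}$ colors, so one color has $n^{3-o(1)}$ triples. By a theorem of Erd\H{o}s \cite{erdos}, for fixed $m$ and large $n$, any set of $n^{3-o(1)}$ ordered triples contains a product $B_1\times B_2\times B_3$ of $m$-element sets. These blocks are disjoint because our triples have distinct entries.

Restrict the random ranking to the $3m$ alternatives and relabel each block uniformly at random. Let $\zeta\to0$ along a subsequence on which the law of this ranking and the pairwise probabilities $p_{12},p_{23},p_{31}$ between blocks converge. The limits satisfy $|T_{123}|\ge\delta/2$.

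Consider a set with $m_1\ge1$ members of $B_1$ and $m_2\ge1$ members of $B_2$. Balance across the cut between the blocks shows that the limiting share of $B_1$ is $m_1p_{12}/(m_1p_{12}+m_2p_{21})$, whatever the rates inside the blocks. By symmetry, the limiting RUM agrees on $B_1\cup B_2$ with the MNL model of weights $p_{12}$ and $p_{21}$, where a block of weight zero is ranked last. By \eqref{eq:bm}, choice probabilities determine the law of the set of the top $\ell$ alternatives. So the number of members of $B_1$ among the top $\ell\le m/2$ of $B_1\cup B_2$ is within total variation $O(\ell^2/m)$ of a binomial variable with parameters $\ell$ and $p_{12}$. The other two pairs of blocks behave in the same way.

Let $\ell_0=\lfloor m^{1/4}\rfloor$. By Hoeffding's inequality and a union bound, for large $m$ there is a ranking in which all these counts, for all $\ell\le\ell_0$, are within $\ell_0^{2/3}$ of the binomial means. Let $u_1,u_2,u_3$ be the fractions of its top $\ell_0$ alternatives that lie in each block. Then $|u_ip_{ji}-u_jp_{ij}|\le\ell_0^{-1/3}$ for all $i,j$. Identity \eqref{eq:tel}, with $q_{ij}=p_{ji}$, gives $u_i|T_{123}|\le3\ell_0^{-1/3}$ for each $i$. Summing gives $\delta/2\le9\ell_0^{-1/3}$, which is false for large $m$.
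\end{proof}

\subsection{Mixed MNL models}

We now drop all restrictions on $n$ and on the rates. Suppose that choices follow an MMNL model with shares $\pi$ and elasticity $\Jm$ at some $x>0$. An MNL model can match these shares, and its squared error in the elasticity is $\|I-\Jm\|^2$, where $\|\cdot\|$ is the Hilbert--Schmidt norm on $(V,\langle\cdot,\cdot\rangle)$. A PCMC model has about $n^2$ further parameters with which to reduce this error.

Let $\sigma_i=x_i\gamma_i/\sum_jx_j\gamma_j$ be the choice probabilities of a random chooser, and let $c_{ij}=\operatorname{Cov}(\sigma_i,\sigma_j)/(\pi_i\pi_j)$.

\begin{theorem}\label{thm:half}
Let $J_Q$ denote the elasticity at $x$ of a PCMC model $Q$ whose shares at $x$ are $\pi$.
\begin{enumerate}
\item[(i)] Every such $Q$ has $\|J_Q-\Jm\|^2\ge\frac12\|I-\Jm\|^2$.
\item[(ii)] If $|c_{ij}|\le1/4$ for all $i,j$, then $\inf_Q\|J_Q-\Jm\|^2\le\frac12\|I-\Jm\|^2+\frac12\max_i\pi_i$.
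\item[(iii)] If $x$ and $\pi$ are uniform and $Q$ has range $1$, then $\|J_Q-\Jm\|\ge\|I-\Jm\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Sigma=I-\Jm$. Differentiation gives $(\Sigma\phi)_i=\E(\sigma_i\,\sigma[\phi])/\pi_i=\sum_jc_{ij}\pi_j\phi_j$ for $\phi\in V$. So $\Sigma$ is self-adjoint, and $\langle\phi,\Sigma\phi\rangle=\E|\sigma[\phi]|^2$ lies between $0$ and $\langle\phi,\phi\rangle$.

(i) We use the Schur form, as in Kahan's study of nearly Hermitian matrices \cite{kahan}. Take an orthonormal basis of complex $V$ in which $J_Q$ is upper triangular. Its diagonal entries have modulus $1$ by Proposition~\ref{prop:rot}, while those of $\Jm$ are $1-\Sigma_{aa}\in[0,1]$. So the diagonal entries of $J_Q-\Jm$ have modulus at least $\Sigma_{aa}$, and its entries below the diagonal are those of $\Sigma$. Thus $\|J_Q-\Jm\|^2\ge\sum_{a\ge b}|\Sigma_{ab}|^2\ge\frac12\|\Sigma\|^2$.

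(ii) For $j\ge2$ let $\alpha^j$ be $\pi$ conditioned on $\{1,\dots,j-1\}$, and define $v_j\in V$ by $\langle v_j,\phi\rangle=\phi_j-\alpha^j[\phi]$. The $v_j$ form an orthogonal basis of $V$, with $\langle v_j,v_j\rangle\ge1/\pi_j$. The span of $v_2,\dots,v_{j-1}$ consists of the vectors in $V$ supported on $\{1,\dots,j-1\}$. Let $w_j$ be the projection of $\Sigma v_j$ onto this span, so that $w_j(i)=(\Sigma v_j)_i-\alpha^j[\Sigma v_j]$ for $i<j$. The hypothesis gives $\|\Sigma v_j\|_\infty\le1/2$, and so $\|w_j\|_\infty\le1$. Hence $\beta^j_i=\alpha^j_i+\pi_iw_j(i)$ is a positive probability vector on $\{1,\dots,j-1\}$.

Let $F^j$ be the expectation of a unit flow around $j\to a\to b\to j$, where $a\sim\beta^j$ and $b\sim\alpha^j$ are independent. Put $F=\sum_jM^{-j}F^j$. For $a\ne b$ let $q_{ab}$ be proportional to $F_{ab}/(\pi_ax_b)$, scaled so that all total rates are at least $1$. The flow $F$ is balanced, so $Q$ has shares $\pi$.

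Sum \eqref{eq:lin} over $i<j$ and multiply by $M^j$. Only flow across the cut remains, and the flows $F^l$ with $l<j$ do not cross it. For $\psi=J_Q\phi$ we obtain
\[
\psi_j-\alpha^j[\psi]=\phi_j-\beta^j[\phi]+O\big((\|\phi\|_\infty+\|\psi\|_\infty)/M\big).
\]
As $M\to\infty$, $J_Q$ therefore tends to the map $J_0$ with $\langle v_j,J_0\phi\rangle=\langle v_j-w_j,\phi\rangle$. In the normalized basis $v_j$, the matrix $J_0-\Jm$ vanishes below the diagonal and equals $\Sigma$ elsewhere. Its squared norm is $\frac12\|\Sigma\|^2+\frac12\sum_j\Sigma_{jj}^2$. Finally $\langle v_j,\Sigma v_j\rangle\le1$, so $\Sigma_{jj}\le\pi_j$ and $\sum_j\Sigma_{jj}^2\le\max_i\pi_i$.

(iii) Here $F_{ij}+F_{ji}$ is constant, so $\|\phi\|_H^2$ is proportional to $\langle\phi,\phi\rangle$ and $J_Q$ is unitary on $V$. If $v$ is a unit eigenvector of $\Sigma$ with eigenvalue $t$, then $J_Qv-(1-t)v$ has length at least $t$. Summing the squares over an eigenbasis gives the claim.
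\end{proof}

The constant $1/2$ is the best possible. Split an even number of alternatives into two equal groups, with $x$ uniform. Let half of the choosers give the groups weights $3$ and $1$, and let the other half do the reverse. Then $c_{ij}=\pm1/4$, $\pi_i=1/n$ and $\|\Sigma\|^2=1/16$. The infimum of the PCMC error lies between $1/2$ and $1/2+8/n$ times the MNL error. By (iii), pairwise probabilities used as rates give no improvement at all.

\section{Conclusion}

PCMC models and random utility models extend MNL in different directions. For total rates of bounded range on a large universe, a PCMC model is close to a RUM exactly when its cyclic defect is small, and it is then close to MNL. In that regime, a model that fits the true choice probabilities very closely while staying far from MNL is evidence against random utility. Exact RUMs with a constant defect do exist among PCMC models, but they need total rates whose logarithms span a power of $n$. Whatever the rates, a model that matches the shares of an MMNL model recovers at most half of its substitution pattern in squared norm.

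Several questions remain. The exponent $c$ from our proof is small, and Theorem~\ref{thm:main} says nothing about universes of six or eight alternatives such as those in \cite{ru}. We do not know the best exponent, or the exact power of $n$ that $\log K$ must reach before Theorem~\ref{thm:range} fails. We also have no test, simpler than Falmagne's, of whether one given small matrix $Q$ is exactly a RUM. Finally, mixtures of PCMC models contain all MMNL models and so escape Theorem~\ref{thm:half}. They are a natural candidate for data in which heterogeneity and context effects occur together.

\clearpage
\section*{Supplemental Materials}
\appendix

\section{Finding a well-connected segment}

We prove Lemma~\ref{lem:segment} by dependent random choice \cite{fs}, followed by pruning.

Put $\alpha=\delta/4$, $\theta=\alpha^2/200$ and $\tau=\alpha\theta/36$. Let $\cH$ be the set of ordered triples $(a,b,c)$ with $T_{abc}\le-\delta/2$. By antisymmetry $|\cH|\ge\alpha n^3$, and each such triple has $q_{ab},q_{bc},q_{ca}\ge\alpha$. A {\it link} between $a$ and $a'$ is a pair $(b,c)$ with $(a,b,c),(a',b,c)\in\cH$. It gives a walk $a\to b\to c\to a'$ whose rates are all at least $\alpha$. Call $(a,a')$ {\it bad} if it has fewer than $\theta n^2$ links.

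Choose $(b,c)$ uniformly and let $X_0=\{a:(a,b,c)\in\cH\}$. Then $\E|X_0|^2\ge\alpha^2n^2$, and the number $\beta$ of bad ordered pairs in $X_0$ has $\E\beta\le\theta n^2$. So some choice has $|X_0|^2-100\beta\ge\alpha^2n^2/2$. Discard the members of $X_0$ with more than $|X_0|/10$ bad partners in $X_0$. There are at most $|X_0|/10$ of them. The remaining set $X$ has $|X|\ge\alpha n/2$, and each member has at most $|X|/9$ bad partners in $X$.

Start with $W=U$. Call a triple of $\cH$ {\it live} if it lies in $X\times W\times W$. As long as some $v\in W\setminus X$ lies in fewer than $\tau n^2$ live triples, delete it from $W$. At most $\tau n^3$ triples die in this process. Since $X\subseteq W$, we have $N\gtrsim n$.

Call $a,a'\in X$ {\it friends} if they have at least $\theta n^2/2$ links within the final $W$. Fix $a$. If $a'$ is neither a bad partner nor a friend of $a$, then at least $\theta n^2/2$ triples with first entry $a'$ have died. There are at most $2\tau n/\theta\le|X|/9$ such $a'$. So each $a\in X$ has at least $7|X|/9$ friends, and any two members of $X$ have at least $5|X|/9$ friends in common. In particular at least $|X|\theta n^2/2$ triples are live, which gives $\avg|T_{ijl}|\gtrsim1$.

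Let $R=(q_{ij}/N)_{i,j\in W}$. Through their common friends, any $a,a'\in X$ are joined by $\gtrsim n^5$ walks of length six in $W$ with rates at least $\alpha$. Hence $R^6(a,a')\gtrsim1/N$. Each $v\in W\setminus X$ occupies the same position in at least $\tau n^2/2$ live triples. So for $\ell=1$ or $\ell=2$,
\[
\sum_{a\in X}R^{\ell}(v,a)\gtrsim1\qquad\text{and}\qquad\sum_{a\in X}R^{3-\ell}(a,v)\gtrsim1 .
\]
Concatenating walks, for all $i,j\in W$ there is an $\ell\le10$ with $R^\ell(i,j)\gtrsim1/N$. Finally $P\ge I/2+R/(2K)$ entrywise, so $P^{10}\ge(2K)^{-10}R^\ell$. \qed

\section{Shares on random choice sets}

We prove Lemma~\ref{lem:sample}. Let $\kappa=sk$ and $\xi=N\nu/\kappa$, so that $\E\xi_j=1$.

By Lemma~\ref{lem:segment}, $P^{10}$ contracts the oscillation of a real vector by a factor $1-\eta$ with $\eta\gtrsim1$. Hence $h=(2K)^{-1}\sum_{t\ge0}P^t(g-\pi[g])$ solves $-Gh=g-\pi[g]$, and $\|h\|_\infty\lesssim\|g\|_\infty$. For $j\in W$ define a vector $g^j$ by $g^j_i=q_{ij}(h_j-h_i)$. Then $\|g^j\|_\infty\lesssim\|g\|_\infty$ and $\avg_jg^j=Gh$.

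For any non-zero $\xi\ge0$, stationarity of $\rho=\pi(\xi)$ gives $\avg_j\xi_j\rho[g^j]=0$. Therefore
\[
\rho[g]-\pi[g]=\avg_j(\xi_j-1)\,\rho[g^j].
\]
Applying this identity again to each $g^j$ yields
\begin{equation}\label{eq:exp}
\rho[g]=\pi[g]+\avg_j(\xi_j-1)\pi[g^j]+Y,
\end{equation}
where $Y=\rho[R]$ and $R_i=\avg_{j,l}(\xi_j-1)(\xi_l-1)(g^j)^l_i$. When $\nu=0$ we let \eqref{eq:exp} define $Y$.

Taking $\xi=e^{t\phi}$ and $t\to0$ shows that $\pi[g\cdot J\phi]=\avg_j\phi_j\pi[g^j]$ for real $\phi$, and so for complex $\phi$ by linearity. In the token experiment, the linear term of \eqref{eq:exp} has mean zero, and its product with $Z$ has mean $\avg_j\phi_j\pi[g^j]$. Since $\E Z=0$ and $\E|Z|^2\lesssim k$, it remains to show that $\E|Y|^2\lesssim k^{-2}$.

We use the Poisson identity $\E[\nu_i\Psi(\nu)]=(\kappa/N)\,\E\Psi(\nu+e_i)$. Each $R_i$ is $\kappa^{-2}$ times a quadratic form in the centered counts, with coefficients of modulus $\lesssim1$. The joint fourth moments of the centered counts are non-negative and sum to $3\kappa^2+\kappa$, so $\E|R_i|^2\lesssim k^{-2}$. Adding a token at $i$ changes $R_i$ by $\kappa^{-2}$ times an affine form with coefficients of modulus $\lesssim1$. Thus $\E|R_i(\nu+e_i)|^2\lesssim k^{-2}$ as well.

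Let $\mathcal G$ be the event that $\nu\ne0$ and that $\avg_j\xi_jq_{ij}\ge d_i/2$ for all $i\in S$. Balance at $i$ gives $\rho_i\avg_j\xi_jq_{ij}=(\xi_i/N)\sum_j\rho_jq_{ji}\le K\nu_i/\kappa$. So $\rho_i\lesssim\nu_i/\kappa$ on $\mathcal G$, and Jensen's inequality gives
\[
\E\big[|Y|^2;\mathcal G\big]\lesssim\kappa^{-1}\sum_i\E\big[\nu_i|R_i|^2\big]=\avg_i\E|R_i(\nu+e_i)|^2\lesssim k^{-2}.
\]
The sum $\sum_j\nu_jq_{ij}$ has mean $\kappa d_i$ and jumps in $[0,K]$, and an extra token can only increase it. The Poisson identity and the Chernoff bound therefore give
\[
\Pr(\mathcal G^c)\le e^{-\kappa}+\kappa\max_ie^{-\kappa d_i/(8K)}\lesssim k^{-4}.
\]
By \eqref{eq:exp} we always have $|Y|\lesssim1+\avg_j\xi_j$, so $\E|Y|^4\lesssim1$. Cauchy--Schwarz now gives $\E[|Y|^2;\mathcal G^c]\lesssim k^{-2}$. \qed

\section{From triples to an MNL model}\label{s:suf}

We prove \eqref{eq:suf}. Its first inequality holds because MNL models are RUMs. For the second we begin with pairs. A related stability result for the Bradley--Terry condition appears in \cite{gt}; we need a version in terms of $\Delta$ that allows arbitrarily extreme odds.

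\begin{lemma}\label{lem:btl}
$\inf_{\gamma>0}\ n^{-2}\sum_{i,j}\big|p_{ij}-\gamma_i/(\gamma_i+\gamma_j)\big|=O(\Delta^{1/8})$.
\end{lemma}

\begin{proof}
Let $\Delta\le\delta\le1$ with $\delta>0$, and let averages now run over $U$. With $a_{ij}=2p_{ij}-1=-a_{ji}$ we have
\begin{equation}\label{eq:tanh}
4T_{ijl}=a_{ij}+a_{jl}-a_{il}(1+a_{ij}a_{jl}).
\end{equation}
Write $a^+$ and $a^-$ for the positive and negative parts of $a$.

{\it Ordering.} Number the alternatives so that $\bar a_i=\avg_la_{il}$ is non-increasing. Averaging \eqref{eq:tanh} over $l$ gives $4\avg_lT_{ijl}=a_{ij}w_{ij}-(\bar a_i-\bar a_j)$, where $w_{ij}=1-\avg_la_{il}a_{jl}\ge0$. So $a^-_{ij}w_{ij}\le4\avg_l|T_{ijl}|$ for $i<j$.

Few of the $w_{ij}$ are small. Fix $i$ and $t>0$, and let $B$ be the set of $j$ with $w_{ij}\le t$ and $a_{ij}\ge0$. By antisymmetry,
\[
t|B|\ge\frac1n\sum_{j,l\in B}(1-a_{il}a_{jl})=\frac1n\Big(|B|^2-\frac12\sum_{j,l\in B}a_{jl}(a_{il}-a_{ij})\Big)\ge\frac{|B|^2}{2n}.
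\]
Thus $|B|\le2tn$, and the same holds with $a_{ij}<0$. Taking $t=\sqrt\delta$ gives $n^{-2}\sum_{i<j}a^-_{ij}\le4t+4\delta/t=8\sqrt\delta$.

{\it Chaining.} Identify the alternatives, in order, with equal subintervals of $[0,1]$, so that $a$ becomes a step function. The operation $v\oplus v'=(v+v')/(1+vv')$ on $[0,1]$ is associative, is $1$-Lipschitz in each argument, and satisfies $v\oplus v'\ge\max(v,v')$. For $y<y'<y''$ let
\[
e(y,y',y'')=\big|a^+(y,y'')-a^+(y,y')\oplus a^+(y',y'')\big|.
\]
The right side of \eqref{eq:tanh} is $2$-Lipschitz in each variable. So $e$ is at most $4|T|$ plus twice the sum of the three values of $a^-$, and $\int e=O(\sqrt\delta)$.

Split $[0,1]$ into $m=\lceil\delta^{-1/8}\rceil$ equal blocks, and draw an independent uniform point $z_r$ from each. For $r<s$ let $b_{rs}=a^+(z_r,z_{r+1})\oplus\dots\oplus a^+(z_{s-1},z_s)$, and put $b_{rr}=0$. By induction on $s$,
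\[
\E|a^+(z_r,z_s)-b_{rs}|\le\sum_{r<t<s}\E\,e(z_r,z_t,z_{t+1})=O(m^3\sqrt\delta).
\]
Let $y,y'$ be uniform in blocks $r,s$, where $r>1$ and $r+3\le s<m$. Then $z_{r-1}<y<z_{r+1}<z_{s-1}<y'<z_{s+1}$, and these points lie in distinct blocks. Moving an endpoint outward decreases $a^+$ by at most the corresponding value of $e$. Up to errors of mean $O(m^3\sqrt\delta)$, therefore, $a^+(y,y')$ lies in the interval $[b_{r+1,s-1},\,b_{r-1,s+1}]$, which also contains $b_{rs}$. For fixed $r+s$, the lengths of these intervals telescope to at most $2$. Only $O(m)$ pairs of blocks were excluded. So the mean of $|a(y,y')-b_{rs}|$ over all $y<y'$ has expectation $O(1/m+m^3\sqrt\delta)=O(\delta^{1/8})$.

Choose weights with $\gamma_r/\gamma_{r+1}=(1+b_{r,r+1})/(1-b_{r,r+1})$. Then $b_{rs}=(\gamma_r-\gamma_s)/(\gamma_r+\gamma_s)$ for all $r\le s$. If some $b_{r,r+1}=1$, large finite ratios achieve this to any accuracy. Give each alternative the weight of the block that contains an independent uniform point of its interval. The expected error is $O(\delta^{1/8})$, so some outcome does as well. Letting $\delta$ decrease to $\Delta$ finishes the proof.
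\end{proof}

To pass from pairs to sets, take weights $\gamma$ whose error in Lemma~\ref{lem:btl} is at most $\eta>0$, and let $q'_{ij}=(q_{ij}+q_{ji})\gamma_j/(\gamma_i+\gamma_j)$. By detailed balance, $Q'$ has the choice probabilities $p'_S$ of the MNL model with weights $\gamma$. Let $G_S$ and $G'_S$ be the generators of the two chains on $S$.

Two independent copies of the chain $G'_S$ at distinct states meet at rate at least $1$. So $e^{tG'_S}$ contracts zero-sum row vectors in $\ell_1$ by a factor $e^{-t}$. Since $p_SG_S=0$, we have $p'_S-p_S=\int_0^\infty p_S(G'_S-G_S)e^{tG'_S}dt$, and hence
\[
\|p_S-p'_S\|_1\le2\sum_{i,j\in S}|q_{ij}-q'_{ij}|\le2K\sum_{i,j\in S}\Big|p_{ij}-\frac{\gamma_i}{\gamma_i+\gamma_j}\Big| .
\]
If $|W|\ge\epsilon n$ and $m\le1/\epsilon$, the mean of the right side over the $m$-subsets of $W$ is at most $2K(m/|W|)^2n^2\eta\le2K\eta/\epsilon^4$. The two models are thus $(2K\eta)^{1/5}$-close. By Lemma~\ref{lem:btl}, $d(Q,\MNL)=O(K^{1/5}\Delta^{1/40})$, which gives \eqref{eq:suf}. \qed

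\end{document}
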